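# Accuracy of the Groups-Keeping Solution Path for OSCAR: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate solution path is useful for tuning a sparse regression model when its accuracy is known at every parameter value. For the OSCAR model, Gu, Liu and Huang proposed the OscarGKPath algorithm, which checks the duality gap only at breakpoints. Their main theorem asserts that the accuracy bound ε then holds between the breakpoints too. In this paper, we show that this theorem is false, so it has no proof as stated. It fails for two standardized features and an exact initial solution. We then replace the check by a closed-form test that still uses only breakpoint data, and prove the full original conclusion in a few lines without case analysis. For the unmodified algorithm, we prove that the objective error is $O(\varepsilon+\|y\|\sqrt{\varepsilon})$, where $y$ is the response. An explicit family shows that the square root is unavoidable and that both of our bounds on a linear piece have the best possible constants.

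## KEYWORDS

OSCAR, approximate solution path, duality gap, counterexample

## 1 INTRODUCTION

Regression problems in genomics and imaging often contain many strongly correlated features. OSCAR [2] selects and groups such features by adding a pairwise $\ell_\infty$ penalty to the LASSO. The groups depend on the regularization parameters, so model selection benefits from having a whole path of solutions with a known accuracy.

Several methods provide such paths. Gu, Liu and Huang [4] proposed OscarGKPath, which holds the feature groups fixed and follows a piecewise linear approximate path. Takahashi and Nomura [8] computed the exact OSCAR path by also tracking the events at which groups fuse or split. For the more general sorted $\ell_1$ penalty, Nomura [7] and Dupuis and Tardivel [3] gave exact algorithms. Bao *et al.* [1] gave an approximate one, whose analysis we do not assess here.

Two other works are close to our analysis. Mairal and Yu [5] certified approximate LASSO paths by controlling the factor that rescales the residual into a dual feasible point. Ndiaye *et al.* [6] certified piecewise constant paths by bounding the gap of a fixed primal-dual pair as the parameter varies. For least squares, that gap is a quadratic. We use both ideas, and we follow [4] in expanding the objective along a linear piece.

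The main result of [4] is its Theorem 4.2, restated for the whole path as its Corollary 4.3:

> **Claim.** On each interval generated by one iteration of OscarGKPath, the duality gap never exceeds the input tolerance ε.

The published argument splits into two cases and studies the shape of a rational function. We know of no other proof and no earlier correction.

In this paper, we do not prove the Claim as stated, because it is false (Theorem 5.1). We prove two replacements. The first keeps the entire conclusion, with the same gap and the same ε, and changes only the test that accepts a piece (Theorem 4.1 and Corollary 4.2). The second keeps the algorithm and gives the correct order of its objective error (Theorem 4.3). Neither assumes an exact initial solution or a full-rank design, and no lemma of [4] is used.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $X_j$ is the $j$-th column of $X$. For a function $v$ on $[a,b]$, we write $\Delta v=v(b)-v(a)$. Primes denote derivatives in $\eta$.

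## 2 REVIEW OF OSCAR AND OSCARGKPATH

In this section, we recall the model with its duality gap, and then describe one iteration of the algorithm.

### 2.1 OSCAR and Its Duality Gap

Let $X\in\mathbb R^{l\times p}$ and $y\in\mathbb R^l$. The two regularization parameters move along a ray $\eta(d_1,d_2)$, where $\eta>0$ and $d_1,d_2\ge0$. OSCAR minimizes

$$F_\eta(\beta)=\tfrac12\|y-X\beta\|^2+\eta J(\beta),\qquad J(\beta)=d_1\|\beta\|_1+d_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}.$$

Apart from the trivial case $J\equiv0$, which we exclude, $J$ is a norm. Its dual norm is $J^*(\gamma)=\max_{J(\beta)\le1}\gamma^T\beta$.

We call $\alpha\in\mathbb R^l$ *feasible at* $\eta$ if $J^*(X^T\alpha)\le\eta$. The dual objective is $D(\alpha)=\alpha^Ty-\frac12\|\alpha\|^2$. (Our $\alpha$ is the negative of the one in [4].) Writing $r=y-X\beta$ and expanding gives

$$F_\eta(\beta)-D(\alpha)=\tfrac12\|r-\alpha\|^2+\big[\eta J(\beta)-\alpha^TX\beta\big].\tag{1}$$

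For feasible $\alpha$ the bracket is nonnegative, so $D(\alpha)\le\min F_\eta$.

Given a path $\beta(\eta)$, let $r(\eta)=y-X\beta(\eta)$ and $P(\eta)=F_\eta(\beta(\eta))$. The largest $s\in[0,1]$ for which $s\,r(\eta)$ is feasible at $\eta$ is

$$s(\eta)=\frac{\eta}{\max\{\eta,\ J^*(X^Tr(\eta))\}}.$$

Define

$$\Gamma(\eta,s)=P(\eta)-D(s\,r(\eta)),\qquad G(\eta)=\Gamma(\eta,s(\eta)),\qquad E(\eta)=P(\eta)-\min F_\eta .$$

Here $G$ is the duality gap of [4, Eqs. (10)–(11)], which comes from [9], and $E$ is the objective error. We always have $E\le G$.

### 2.2 One Iteration of OscarGKPath

Features with a common value of $|\beta_j|$ form a group $\mathcal G_g$. Let $\theta$ list these values for the nonzero groups, and let $o(j)$ be the rank of $|\beta_j|$ in increasing order. For each nonzero group, put

$$\widetilde X_g=\sum_{j\in\mathcal G_g}\operatorname{sign}(\beta_j)X_j,\qquad \widetilde w_g=\sum_{j\in\mathcal G_g}\big(d_1+(o(j)-1)d_2\big).$$

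An iteration starting at $\eta=a$ takes a solution $\xi$ of

$$\widetilde X^T\widetilde X\,\xi=-\widetilde w\tag{2}$$

and sets $\theta(\eta)=\theta(a)+(\eta-a)\xi$. Zero coefficients stay zero. The iteration ends at the first value $b$ where a group reaches zero, two groups meet, or the requested range $[\underline\eta,\overline\eta]$ ends.

We call the path on $[a,b]$, or on an initial part of that interval, a *piece*. Signs and ranks do not reverse on a piece. Hence, endpoints included,

$$X\beta(\eta)=\widetilde X\theta(\eta),\qquad J(\beta(\eta))=\widetilde w^T\theta(\eta).\tag{3}$$

OscarGKPath starts from a batch solution with $G(\underline\eta)\le\varepsilon$ and accepts a piece if $G(b)\le\varepsilon$. Otherwise, it shortens the piece until the endpoint passes, and stops.

## 3 THE CORRECTED SOLUTION PATH ALGORITHM

In this section, we replace the test $G(b)\le\varepsilon$. For a piece on $[a,b]$, let $\sigma=\min\{s(a),s(b)\}$ and

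$$C(a,b)=\max_{\eta\in\{a,b\},\ s\in\{\sigma,1\}}\Gamma(\eta,s)\;+\;\frac{1-\sigma^2}{8}\,\|\Delta r\|^2.\tag{4}$$

Once the two endpoint gaps have been computed, this takes $O(l)$ further operations.

**Algorithm 1** OscarGKPath with the corrected test

**Input:** A direction $(d_1,d_2)$, a tolerance $\varepsilon>0$ and a range $[\underline\eta,\overline\eta]$.
**Output:** A path on an initial part of the range.

1. Set $a=\underline\eta$ and compute a batch solution with $G(a)\le\varepsilon$.
2. Compute the next piece $[a,b]$ as in Section 2.2.
3. If $C(a,b)\le\varepsilon$, keep the piece. Stop if $b=\overline\eta$. Otherwise update the nonzero groups and ranks, set $a=b$, and go to step 2.
4. If $C(a,b)>\varepsilon$, backtrack by bisection, seeking $b'\in(a,b)$ with $C(a,b')\le\varepsilon$. Keep $[a,b']$ if such a point is found, and stop.

As in [4], the batch solver can be called again where a run stops.

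If $\sigma=1$, then $C(a,b)=\max\{G(a),G(b)\}$, so the new test coincides with the old one. At an exact minimizer, the subgradient condition gives $s=1$ and $G=0$. Thus exact pieces are always accepted. Since $C(a,b')$ is continuous in $b'$, every sufficiently short piece with an exact start is accepted too.

## 4 ε-APPROXIMATION ANALYSIS

In this section, we prove the guarantee for Algorithm 1 and then bound the error of the original algorithm. Both proofs use three facts about a piece with $a<b$.

**(A)** *An affine function $\alpha(\eta)$ that is feasible at $a$ and at $b$ is feasible throughout.* Indeed, $J^*(X^T\alpha(\eta))-\eta$ is convex.

**(B)** *The residual $r$ is affine, and $P$ is a quadratic with $P''=-\|r'\|^2$.* By (2) and (3), $r'=-\widetilde X\xi$ and $\widetilde w^T\xi=-\|r'\|^2$. Hence $P''=\|r'\|^2+2\widetilde w^T\xi=-\|r'\|^2$.

**(C)** *A quadratic $q$ with $(b-a)^2q''\ge-K$, where $K\ge0$, satisfies $q\le\max\{q(a),q(b)\}+K/8$ on $[a,b]$.* Indeed, $q$ differs from its chord by $-\frac12q''\cdot(\eta-a)(b-\eta)\le K/8$.

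**Theorem 4.1.** *On every piece, $G(\eta)\le C(a,b)$ for all $\eta\in[a,b]$.*

*Proof.* By (A), $\sigma r(\eta)$ is feasible throughout the piece, so $s(\eta)\in[\sigma,1]$. It therefore suffices to bound $\Gamma$ on the rectangle $[a,b]\times[\sigma,1]$.

For fixed $s$, (B) shows that $\Gamma(\cdot,s)$ is a quadratic with second derivative $-(1-s^2)\|r'\|^2$. By (C),

$$\Gamma(\eta,s)\le\max\{\Gamma(a,s),\Gamma(b,s)\}+\frac{1-\sigma^2}{8}\|\Delta r\|^2 .$$

Since $D$ is concave, $\Gamma(a,s)$ and $\Gamma(b,s)$ are convex in $s$. Each is therefore largest at $s=\sigma$ or $s=1$, which gives (4). □

Every piece kept by Algorithm 1 has $C\le\varepsilon$, so we obtain the conclusion of the Claim.

**Corollary 4.2.** *Every solution on the path returned by Algorithm 1 satisfies $G(\eta)\le\varepsilon$.*

Theorem 4.1 also proves the original Claim on all pieces with $s(a)=s(b)=1$. For arbitrary pieces, the original test gives the following weaker guarantee.

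**Theorem 4.3.** *On every piece, for all $\eta\in[a,b]$,*

$$E(\eta)\le\max\{G(a),G(b)\}+\tfrac14\|\Delta r\|\Big(\sqrt{2G(a)}+\sqrt{2G(b)}\Big).\tag{5}$$

*In particular, the path returned by the unmodified OscarGKPath satisfies*

$$E(\eta)\le\varepsilon+\sqrt{2\varepsilon\,(\|y\|^2+2\varepsilon)}.$$

*Proof.* Let $\alpha(\eta)$ be the affine function equal to $s(a)r(a)$ at $a$ and to $s(b)r(b)$ at $b$. It is feasible by (A). Hence the quadratic $q=P-D(\alpha)$ bounds $E$ from above, and it equals $G$ at both endpoints. By (B),

$$(b-a)^2q''=\|\Delta\alpha\|^2-\|\Delta r\|^2\ge-2\|\Delta r\|\,\|\Delta(r-\alpha)\|.$$

By (1), $\|r-\alpha\|\le\sqrt{2G}$ at each endpoint. The triangle inequality and (C) now give (5).

If both endpoint gaps are at most ε, then at each endpoint $\frac12\|r\|^2\le P\le F_\eta(0)+\varepsilon=\frac12\|y\|^2+\varepsilon$. Thus $\|\Delta r\|\le2\sqrt{\|y\|^2+2\varepsilon}$, and the second bound follows. □

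## 5 COUNTEREXAMPLES

In this section, we set up a class of two-feature problems. We use it to disprove the Claim and to show that the bounds (4) and (5) are sharp. All calculations can be checked by hand.

### 5.1 Setup

Let $e_1=\frac12(1,1,-1,-1)^T$ and $e_2=\frac12(1,-1,1,-1)^T$. These vectors are orthonormal and centered. Take

$$X_1=e_1,\qquad X_2=\rho e_1+\nu e_2,\qquad \rho^2+\nu^2=1,\quad \rho,\nu>0,$$

and let $y$ lie in their span. The features are standardized and the response is centered, as [4] requires. Since $X$ has full column rank, every $F_\eta$ has a unique minimizer.

For $d_1,d_2>0$, the unit ball of $J$ is the octagon with vertices $(\pm1,0)/(d_1+d_2)$, $(0,\pm1)/(d_1+d_2)$ and $(\pm1,\pm1)/(2d_1+d_2)$. Therefore

$$J^*(\gamma)=\max\Big\{\frac{\|\gamma\|_\infty}{d_1+d_2},\ \frac{\|\gamma\|_1}{2d_1+d_2}\Big\}.\tag{6}$$

Both paths below satisfy $r^TX\beta=\eta J(\beta)$. For them, (1) becomes

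$$\Gamma(\eta,s)=\tfrac12(1-s)^2\|r(\eta)\|^2+(1-s)\,\eta J(\beta(\eta)).\tag{7}$$

### 5.2 Results and Discussions

**Theorem 5.1.** *Let $(\rho,\nu)=(\frac45,\frac35)$, $y=17e_1-e_2$, $d_1=d_2=1$, $[\underline\eta,\overline\eta]=[1,\frac{17}2]$ and $\varepsilon=4$. Started from the exact solution, OscarGKPath produces and accepts the whole range in one iteration. Nevertheless,*

$$G(4)\ge E(4)\ge\tfrac92>\varepsilon.$$

*Proof.* Consider $\beta(\eta)=(17-2\eta,\,0)$. Then

$$r(\eta)=2\eta e_1-e_2,\qquad X^Tr(\eta)=\Big(2\eta,\ \frac{8\eta-3}{5}\Big),\qquad r^TX\beta=\eta J(\beta)=2\eta(17-2\eta).$$

Equations (6) and (7) give Table 1.

**Table 1: The path at its endpoints and at $\eta=4$.**

| $\eta$ | $\beta$ | $X^Tr$ | $J^*(X^Tr)$ | $s(\eta)$ | $\lVert r\rVert^2$ | $\eta J(\beta)$ | $G(\eta)$ |
|---|---|---|---|---|---|---|---|
| 1 | (15, 0) | (2, 1) | 1 | 1 | 5 | 30 | 0 |
| 4 | (9, 0) | (8, 29/5) | 23/5 | 20/23 | 65 | 72 | 10521/1058 ≈ 9.94 |
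| 17/2 | (0, 0) | (17, 13) | 10 | 17/20 | 290 | 0 | 261/80 ≈ 3.26 |

Since $G(1)=0$, the vector $(15,0)$ is the exact initial solution. Its only nonzero group has $\widetilde X=e_1$ and $\widetilde w=2$, so (2) gives $\xi=-2$. The algorithm therefore follows $\beta(\eta)$, and its first event is at $\eta=17/2$. The gap there is below 4, so the piece is accepted without backtracking.

At $\eta=4$, the vector $(5,5)$ has residual $8e_1-4e_2$ and $J(5,5)=15$. Hence

$$F_4(9,0)=\tfrac{65}2+72=104.5,\qquad F_4(5,5)=40+60=100,$$

and $E(4)\ge9/2$. □

**Other readings of the gap.** The objective error itself exceeds ε, so no better choice of dual point can rescue the Claim. In particular, it also fails if "duality gap" is read as $E$.

The closed form printed for the dual norm in [4, Eq. (12)] has index and ordering misprints, so we have used the dual norm itself. Taking that formula literally does not help. It gives $s=\frac34,\frac{20}{29},\frac{17}{26}$ in the three rows of Table 1. (The first value becomes 1 if the summand $|\gamma_j|$ is read as $|\gamma_i|$.) By (7), both endpoint values are then below 18 and the middle value is above 22, so the Claim fails with $\varepsilon=18$.

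**Where the published proof fails.** It argues that the quadratic describing $P$ has a nonnegative leading coefficient, since otherwise the gap would become negative for large $\eta$. However, that quadratic need only describe the objective while the signs and ranks remain valid. By (B), its leading coefficient is $-\frac12\|r'\|^2$, which is negative whenever the fit moves. In the example, $P(\eta)=\frac12+34\eta-2\eta^2$.

The next result shows that replacing ε by any constant multiple of ε would not save the Claim either.

**Theorem 5.2.** *For $0<\delta\le\frac14$, there is a piece with an exact start that OscarGKPath accepts at tolerance $\varepsilon_\delta=\frac12\delta^2(1+4\delta^2)$, with the following property. As $\delta\to0$, we have $\|y\|\to1$, and each of $E(\frac12)$, $G(\frac12)$, $C(a,b)$ and the right side of (5) equals $\delta/4+O(\delta^2)$.*

*Consequently, $E(\frac12)\sim\sqrt{\varepsilon_\delta/8}$, and neither the constant $\frac18$ in (4) nor the constant $\frac14$ in (5) can be reduced.*

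*Proof.* Take $\nu=\delta$, $y=e_1-2\delta e_2$, $(d_1,d_2)=(1-2\delta,\,2\delta)$ and $[a,b]=[\delta,1]$. For $\beta(\eta)=(1-\eta,0)$,

$$r(\eta)=\eta e_1-2\delta e_2,\qquad X^Tr(\eta)=(\eta,\ \rho\eta-2\delta^2),\qquad r^TX\beta=\eta J(\beta)=\eta(1-\eta).$$

At $\eta=\delta$, the second entry of $X^Tr$ lies in $[0,\delta(1-2\delta)]$. By (6) and (7), $s(\delta)=1$ and $G(\delta)=0$, so the start is exact. Equation (2) gives $\xi=-1$, so the algorithm follows this path.

At $\eta=1$, the second entry lies in $[0,1]$. Hence $\sigma=s(1)\ge1-\delta$ and $G(1)\le\varepsilon_\delta$, and the piece is accepted.

For the lower bounds, $F_{1/2}(\frac12,0)=\frac38+2\delta^2$. Since $0\le1-\rho\le\delta^2$,

$$F_{1/2}\big(\tfrac14,\tfrac14\big)=\frac12\Big(\frac12+\frac{1-\rho}4\Big)^2+\frac{81}{32}\delta^2+\frac{1-\delta}4=\frac38-\frac\delta4+O(\delta^2).$$

Thus $G(\frac12)\ge E(\frac12)\ge\delta/4-O(\delta^2)$.

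For the upper bounds, we have $\|\Delta r\|\le1$ and $1-\sigma^2\le2\delta$. By (7), all four corner values in (4) are $O(\delta^2)$. Hence $C(a,b)\le\delta/4+O(\delta^2)$. The right side of (5) is at most $\varepsilon_\delta+\frac14\sqrt{2\varepsilon_\delta}=\delta/4+O(\delta^2)$. By Theorems 4.1 and 4.3, all four quantities lie between these matching bounds. □

## 6 CONCLUSION

Along a groups-keeping piece, the OSCAR objective is a concave quadratic, and small gaps at the endpoints do not force an equally small gap in between. The main theorem of [4] fails for this reason, and the objective error of the unmodified algorithm can be of order $\sqrt\varepsilon$. The test (4) accounts for the concavity using endpoint data alone. With this one change, the ε guarantee holds on the whole returned path, by a chord bound and two uses of convexity.
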